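\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\usepackage{parskip}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\WLD}{\mathrm{WLD}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\begin{document}

\begin{center}
\Large\bf Weighted lens depth on polyhedral spaces:\\ Singular strata as shortcuts
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The weighted lens depth is the lens depth of the Fermat distance. It is computed from shortest paths through the sample, each step costing the $p$-th power of its length, and its theory has been developed on manifolds. We determine the limit of this procedure on a finite Euclidean polyhedral complex of pure dimension $d\ge2$, for $p>1$ and any continuous positive density. In the limit metric each stratum has its own speed. The empirical depth is consistent for all such densities if and only if no stratum is faster than the top-dimensional cells. On the space of rooted phylogenetic trees with bounded edge lengths and at least 12 leaves, this condition fails for every $p>1$. There the sample Fermat distance converges to no multiple of the Fermat distance, and for suitable densities the asymptotic error of the depth is as close to $1/2$ as desired. For fixed $p$ and a fixed type of singularity, we also find the sharp asymptotics of the speed as $d\to\infty$, in terms of the norm of a Gaussian kernel. It follows that, with sufficiently many leaves, even a single trifurcation is a shortcut. Finally, we give a modified estimator that is consistent on all these complexes.
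\end{abstract}

\section{Introduction}

A depth ranks the points of a space from central to outlying with respect to a distribution. The idea goes back to Tukey \cite{tukey}, and much of its recent development concerns data that are not vectors. The lens depth of Liu and Modarres \cite{liu} suits such data because it needs nothing but a distance $D$. It is given by
\[
\LD(x;D)=\PP\big(\max\{D(x,X_1),D(x,X_2)\}\le D(X_1,X_2)\big),
\]
where $X_1,X_2$ are independent observations. See \cite{cfgm,geenens} for its properties in metric spaces.

To make the depth follow the shape of the data, Cholaquidis, Fraiman, Gamboa and Moreno \cite{cfgm} took $D$ to be the Fermat distance. For a density $f$ on a $d$-dimensional space with geodesic distance $\rho$, this is
\begin{equation}\label{fermat}
\rho_p(x,y)=\inf_\gamma\int_\gamma f^{-\beta},\qquad \beta=\frac{p-1}{d},
\end{equation}
where $\gamma$ runs over the curves from $x$ to $y$. The resulting \textit{weighted lens depth} $\WLD_p=\LD(\cdot\,;\rho_p)$ has been used for classification \cite{cfgm} and for uncertainty quantification \cite{nguyen}. It is estimated by replacing $\rho_p$ with the sample Fermat distance $L_p(x,y;\X_n)$, the least value of $\sum\rho(x_i,x_{i+1})^p$ over chains from $x$ to $y$ through the sample $\X_n$. This is justified by the law of large numbers
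\begin{equation}\label{lln}
n^\beta L_p(x,y;\X_n)\longrightarrow C(d,p)\,\rho_p(x,y).
\end{equation}
Following the work of Howard and Newman \cite{hn} on Poisson processes, \eqref{lln} was proved on manifolds in \cite{hdh,gjs}. Uniform and quantitative versions, also on manifolds, are in \cite{fbmg,glmm}. Plug-in estimators of conformal metrics have been studied on sets of positive reach \cite{taupin}.

The spaces where a purely metric method is most needed are often of neither kind. The main real-life examples in \cite{cfgm} take values in the space of phylogenetic trees of Billera, Holmes and Vogtmann \cite{bhv}. That paper describes tree space as a manifold and presents $\WLD_p$ as extending to general metric spaces, although it analyses the trees only with $p=1$. In fact tree space consists of orthants glued three at a time along their facets. Its singular set has measure zero and contains no sample point, so one might expect \eqref{lln} to survive. We show that it does not, and we find what replaces it. Throughout, $p>1$ and the density is continuous and positive.

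\textbf{The limit.} On a finite polyhedral complex of pure dimension $d\ge2$, $n^\beta L_p$ converges uniformly in probability to a metric in which travel along a stratum $\sigma$ costs $c_\sigma f^{-\beta}$ per unit length, with $c_\sigma\le C(d,p)$. The empirical depth is consistent for all densities exactly when all these inequalities are equalities.

\textbf{Tree space.} With at least 12 leaves and bounded edge lengths, some inequality is strict for every $p>1$. As the number of leaves grows, some strata become faster than the orthants by a factor of order at least $d^{p-1}$.

\textbf{Sharp speeds.} Fix $p$ and the normal cone $K$ of a stratum, and let $d\to\infty$. Then the stratum behaves as if the density on it were multiplied by $\Lambda(K)$, the norm of the standard Gaussian kernel on $L^2(K)$. Where three orthants meet, $\Lambda(K)>1.13$.

The reason is that a chain running along a singular stratum can pick its vertices from all the adjacent cells. To do so it must stay at a microscopic distance from the stratum, and this has a cost of the same order as the gain. Deciding which effect wins is a pinning problem. Related problems are the defect line in last passage percolation \cite{bss}, inhomogeneous first-passage percolation on $\mathbb Z^2$ \cite{ads}, and critical percolation on books \cite{dgt}. In statistics the closest phenomenon is the stickiness of Fr\'echet means on open books \cite{hotz}, which does not affect their consistency. We know of no earlier limit theorem for the sample Fermat distance on a branching space. Our moment estimates follow the high-dimensional methods of \cite{cd,penrose,ceg}, and use a cosine cutoff in the spirit of \cite{bd}.

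\subsection{Outline}

Section \ref{poly} identifies the limits of the sample Fermat distance and of the empirical depth. Section \ref{speed} estimates the constants $c_\sigma$, and Section \ref{trees} applies these estimates to tree space. Section \ref{repair} gives a consistent estimator. The proofs are collected in the Appendix.

\section{Notation}

We fix $d\ge2$ and $p>1$, and put $\beta=(p-1)/d$. In each space considered, $\rho$ is the geodesic distance, $\nu$ is the volume, and $B(x,r)$ is a closed ball. The volume of the unit ball of $\R^k$ is $\omega_k$. Curves are Lipschitz, and integrals along them are taken with respect to arc length.

A \textit{chain} from $x$ to $y$ through a set $S$ is a sequence $x=x_0,x_1,\dots,x_k=y$ with $x_1,\dots,x_{k-1}\in S$. Its \textit{cost} is $\sum_i\rho(x_{i-1},x_i)^p$, and $L_p(x,y;S)$ is the infimum of the costs. It suffices to consider chains without repeated points. We say that events hold \textit{with high probability} (w.h.p.) if their probabilities tend to one. The letter $A$ denotes a positive constant whose value may change.

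\section{Weighted lens depth on polyhedral spaces}\label{poly}

\subsection{Basic concepts}

A \textit{polyhedral space} $M$ is a connected space obtained by gluing finitely many compact convex $d$-dimensional Euclidean polytopes by isometries of their faces. We require that each polytope is embedded, and that two polytopes meet in a common face or not at all. With its length metric, $M$ is a compact geodesic space. Its \textit{strata} are the relative interiors of the polytopes and of their faces. A \textit{cone} of dimension $j$ is built in the same way from finitely many $j$-dimensional convex polyhedral cones with a common apex $o$.

We use two standard facts; see \cite[Chapter I.7]{bh} for the geometry of these spaces. First, a stratum $\sigma$ of codimension $j$ has a \textit{normal cone} $K_\sigma$ of dimension $j$. A small ball around any $x\in\sigma$ is isometric to a ball around the origin of $\R^{d-j}\times K_\sigma$, with $\sigma$ corresponding to $\R^{d-j}\times\{o\}$. We denote this origin by $o$ as well. Second, since the cells are finite in number and bi-Lipschitz embedded,
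\begin{equation}\label{vol}
A^{-1}r^d\le\nu(B(x,r))\le Ar^d\qquad(x\in M,\ 0<r\le\operatorname{diam}M).
\end{equation}
The same holds for all $r>0$ in a cone, or in its product with a Euclidean space, with the appropriate dimension as exponent.

\begin{proposition}[Time constant]\label{time}
Let $K$ be a cone of dimension $j<d$, and let $\Pi_\lambda$ be a Poisson process of intensity $\lambda$ on $\R^{d-j}\times K$. There is a constant $c_d(K)\in(0,\infty)$, depending also on $p$, such that for every unit vector $e\in\R^{d-j}$,
\[
t^{-1}L_p(o,te;\Pi_\lambda)\to\lambda^{-\beta}c_d(K)\quad\text{a.s., as }t\to\infty.
\]
\end{proposition}

When $K$ is a point or $\R^j$, this is the constant $C(d,p)$ of \eqref{lln}. We write $c_\sigma=c_d(K_\sigma)$ if $\dim\sigma\ge1$, and $c_\sigma=C(d,p)$ if $\sigma$ is a vertex. We put $c(x)=c_\sigma$ for $x\in\sigma$. A stratum is called \textit{fast} if $c_\sigma<C(d,p)$.

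Let $\X_n=\{X_1,\dots,X_n\}$ be an iid sample with density $f$ with respect to $\nu$. As in \cite{cfgm}, the population and empirical lenses are
\begin{align*}
A_p(x_1,x_2)&=\{x:\rho_p(x,x_i)\le\rho_p(x_1,x_2),\ i=1,2\},\\
A_{p,n}(x_1,x_2)&=\{x:L_p(x,x_i;\X_n)<L_p(x_1,x_2;\X_n),\ i=1,2\}.
\end{align*}
The empirical depth $\widehat{\WLD}_{p,n}(x)$ is the proportion of pairs $i<l$ with $x\in A_{p,n}(X_i,X_l)$.

\subsection{Main results}

\begin{theorem}\label{limit}
Let $M$ be a polyhedral space of dimension $d\ge2$, let $f$ be a continuous positive density on $M$, and let $p>1$. Define
\[
D_f(x,y)=\inf_\gamma\int_\gamma c\,f^{-\beta},
\]
where $\gamma$ runs over the curves from $x$ to $y$. Then, in probability,
\[
\sup_{x,y\in M}\big|n^\beta L_p(x,y;\X_n)-D_f(x,y)\big|\to0
\quad\text{and}\quad
\sup_{x\in M}\big|\widehat{\WLD}_{p,n}(x)-\LD(x;D_f)\big|\to0 .
\]
If $\tau$ is a face of $\sigma$ and $\dim\tau\ge1$, then $c_\tau\le c_\sigma\le C(d,p)$.
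\end{theorem}

\begin{corollary}[Criterion for consistency]\label{crit}
If $M$ has no fast stratum, then \eqref{lln} holds in probability and $\widehat{\WLD}_{p,n}$ is uniformly consistent, for every continuous positive density. If $M$ has a fast stratum, then the following hold.
\begin{enumerate}
\item[(a)] For every continuous positive density, $D_f$ is not a multiple of $\rho_p$. Moreover, there is a non-empty open set of triples $(x,x_1,x_2)$ such that $x\in A_p(x_1,x_2)$ but $\PP(x\in A_{p,n}(x_1,x_2))\to0$.
\item[(b)] For every $\epsilon>0$ there are a continuous positive density and a non-empty open set on which $\WLD_p>1/2-\epsilon$, while the limit of $\widehat{\WLD}_{p,n}$ is smaller than $\epsilon$.
\end{enumerate}
\end{corollary}

\begin{example}
Let $f$ be constant, let $\sigma$ be a fast stratum of codimension one, and write $C=C(d,p)$. Take two points of an adjacent cube at heights $a$ and $b$ above $\sigma$, whose projections on $\sigma$ are at distance $u$. If $u/(a+b)$ is large, a curve that descends to $\sigma$ at the critical angle, follows $\sigma$, and climbs back costs
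\[
f^{-\beta}\Big(c_\sigma u+(a+b)\sqrt{C^2-c_\sigma^2}\Big).
\]
This is less than the cost of the straight segment. Thus a fast stratum also changes distances between regular points.
\end{example}

\section{The speed of a stratum}\label{speed}

The \textit{volume density} of $\sigma$ is $V_\sigma=\nu(B(x,r))/(\omega_dr^d)$, for $x\in\sigma$ and $r$ small. Our first estimate gives a sufficient condition for being fast that does not depend on $p$.

\begin{theorem}\label{explicit}
Let $d\ge3$, and let $\sigma$ be a stratum of dimension at least $2$. For every $p>1$,
\[
\frac{c_\sigma}{C(d,p)}\le\Big(\frac{32\sqrt d\;2^d}{V_\sigma}\Big)^{\beta}.
\]
\end{theorem}

For instance, if $k$ cubes of dimension $d\ge3$ share a facet, then $V_\sigma=k/2$. So the facet is fast for all $p>1$ as soon as $k>64\sqrt d\,2^d$. A mild singularity, such as $k=3$, needs a much finer analysis. For a cone $K$ of dimension $j$, let $\Lambda(K)$ be the norm on $L^2(K,\nu)$ of the operator
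\[
G\psi(y)=(2\pi)^{-j/2}\int_Ke^{-\rho(y,y')^2/2}\,\psi(y')\,\nu(dy').
\]
It is finite by \eqref{vol} and Schur's test, and $\Lambda(\R^j)=1$.

\begin{theorem}\label{sharp}
Fix $p>1$ and a cone $K$ of dimension $j\ge1$. Then
\[
\lim_{d\to\infty}\Big(\frac{C(d,p)}{c_d(K)}\Big)^{d/(p-1)}=\Lambda(K).
\]
If $K$ is the tripod, made of three half-lines, then $\Lambda(K)\ge\frac54\sqrt{2\sqrt2-2}>1.13$.
\end{theorem}

In other words, $c_d(K)f^{-\beta}=C(d,p)\big((\Lambda(K)+o(1))f\big)^{-\beta}$. The limiting multiplier of the density is the same for all $p$.

\section{The space of phylogenetic trees}\label{trees}

Let $\mathcal T_d$ be the space of rooted trees with $d+2$ labelled leaves and interior edge lengths in $[0,1]$; see \cite{bhv}. It is a polyhedral space, with one $d$-dimensional cube for each of the $(2d+1)!!$ binary topologies. Its length metric is the usual tree distance, because truncating edge lengths at $1$ does not increase the length of a curve. The bound $1$ is only a choice of units.

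The trees with a given topology, and with all their $m$ interior edge lengths in $(0,1)$, form a stratum $\sigma$ of dimension $m$. Its normal cone has one orthant for each binary refinement of the topology. So, if the internal vertices $v$ have $k_v$ children,
\begin{equation}\label{Vtree}
V_\sigma=2^{m-d}\prod_v(2k_v-3)!!.
\end{equation}
When $m=d-1$, the tree has a single trifurcation and the normal cone is the tripod.

\begin{theorem}\label{tree}
Let $M=\mathcal T_d$ and $p>1$.
\begin{enumerate}
\item[(a)] Let $d\ge10$, so that there are at least 12 leaves. Let $\sigma$ be the stratum of a topology with exactly two interior edges, each leading to a pair of leaves. Then
\[
\frac{c_\sigma}{C(d,p)}\le\Big(\frac{8\sqrt d\;4^d}{(2d-3)!!}\Big)^{\beta}<1 .
\]
Hence conclusions (a) and (b) of Corollary \ref{crit} hold on $\mathcal T_d$. As $d\to\infty$, the bound equals $((2e+o(1))/d)^{p-1}$.
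\item[(b)] There is $d_0(p)$ such that, for $d\ge d_0(p)$, the stratum $\sigma$ of every non-binary topology with at least one interior edge is fast, with $c_\sigma\le1.13^{-\beta}\,C(d,p)$.
\end{enumerate}
\end{theorem}

\section{A consistent estimator}\label{repair}

The depth $\WLD_p$ can still be estimated from $d$ and the distances alone, without knowing the strata. Plugging a density estimate into a neighbourhood graph is an idea of Sajama and Orlitsky \cite{so}. Ball counts are biased by the factor $V_\sigma$ on a stratum $\sigma$, so we first average them on a larger scale. Take $h_n\to0$ and $r_n/h_n\to0$, with $nr_n^d/\log n\to\infty$. Let $\hat f(x)$ be the mean, over the points $X_i\in B(x,h_n)$, of
\[
\frac{\#(\X_n\cap B(X_i,r_n))}{n\,\omega_d\,r_n^d}.
\]
Let $\hat\rho_p(x,y)$ be the minimum of
\[
\sum_i\rho(x_{i-1},x_i)\,\frac{\hat f(x_{i-1})^{-\beta}+\hat f(x_i)^{-\beta}}2
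\]
over the chains from $x$ to $y$ through $\X_n$ whose steps have length at most $h_n$. These quantities are w.h.p.\ well defined everywhere.

\begin{proposition}\label{fix}
Under the assumptions of Theorem \ref{limit}, $\hat\rho_p\to\rho_p$ uniformly on $M^2$ in probability. The empirical lens depth computed from $\hat\rho_p$ converges to $\WLD_p$ uniformly on $M$ in probability.
\end{proposition}

\section{Concluding remarks}

On a branching space the sample Fermat distance responds to the branching as well as to the density. Among trees with 12 or more leaves, it favours routes through some unresolved topologies even when the data are uniform. The empirical depth still converges, so it remains a legitimate input for a depth-depth classifier, but its target is $\LD(\cdot\,;D_f)$. The analyses of trees in \cite{cfgm} use $p=1$ and are not affected.

We have not decided whether tree spaces with 4 to 11 leaves have a fast stratum. For 4 leaves this asks whether three half-planes glued along a line are faster than the plane, which is an analogue of the problem solved in \cite{bss}. We also give no value for $d_0(p)$ and no rate in Theorem \ref{limit}.

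\section*{Appendix}

\textit{Proof of Proposition \ref{time}}

For $\epsilon>0$ there is $A_\epsilon$ such that $(s+s_1+s_2)^p\le(1+\epsilon)s^p+A_\epsilon(s_1^p+s_2^p)$ for $s,s_1,s_2\ge0$. Moving the two ends of a chain therefore gives, for any set $S$,
\begin{equation}\label{move}
L_p(x',y';S)\le(1+\epsilon)L_p(x,y;S)+A_\epsilon\big(\rho(x,x')^p+\rho(y,y')^p\big).
\end{equation}
For an integer $k$, let $q_k$ be the point of $\Pi_1$ nearest to $ke$, and let $R_k=\rho(ke,q_k)$. The $R_k$ are identically distributed and have all moments, so $R_k^p/k\to0$ a.s. The array $L_p(q_k,q_l;\Pi_1)$ is subadditive, stationary and ergodic, and $L_p(q_0,q_1;\Pi_1)\le(1+R_0+R_1)^p$. By Kingman's theorem, $L_p(q_0,q_k;\Pi_1)/k$ converges a.s.\ to a constant $c_d(K)$. Applying \eqref{move} in both directions gives the same limit for $L_p(o,te;\Pi_1)/t$. Orthogonal maps of $\R^{d-j}$ show that the limit does not depend on $e$, and dilation by $\lambda^{1/d}$ gives the factor $\lambda^{-\beta}$. Positivity is checked after the next lemma, which does not use it. \QEDB

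We write $t(x)$ for the first Euclidean coordinate of a point $x$ of $Y=\R^{d-j}\times K$, and $e_1$ for the corresponding unit vector.

\begin{lemma}\label{two}
Let $\kappa,\lambda>0$.
\begin{enumerate}
\item[(a)] For $a>0$ put
\[
w(x,x')=\exp\big\{-a\big[\rho(x,x')^p-\kappa\,(t(x')-t(x))\big]\big\},\qquad
\bar w(y,y')=\int_{\R^{d-j}}w\big((0,y),(z,y')\big)\,dz.
\]
If the operator with kernel $\bar w$ on $L^2(K)$ has norm $\|\bar w\|<1/\lambda$, then $\lambda^{-\beta}c_d(K)\ge\kappa$.
\item[(b)] Suppose that there are $A,\eta>0$ such that, for infinitely many $k$, the following event has probability at least $\eta$: some $x\in\Pi_\lambda$ within distance $k^{2/3}$ of the axis $\R e_1$ satisfies $k/A\le t(x)\le Ak$ and $L_p(o,x;\Pi_\lambda)\le\kappa t(x)+A$. Then $\lambda^{-\beta}c_d(K)\le\kappa$.
\end{enumerate}
\end{lemma}

\textit{Proof.} (a) By the inequalities of Minkowski and Young, the operator with kernel $w$ on $L^2(Y)$ has norm at most $\|\bar w\|$. Sum $\prod_iw(x_{i-1},x_i)$ over the chains from $o$ to $te_1$ through distinct points of $\Pi_\lambda$. By the Mecke formula \cite[Theorem 4.4]{lp}, the expectation of this sum is at most
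\[
\sup w+\|w(o,\cdot)\|_2\,\|w(\cdot,te_1)\|_2\sum_{r\ge1}\lambda^r\|\bar w\|^{r-1},
\]
which is finite and independent of $t$. Markov's inequality gives $\PP(L_p(o,te_1;\Pi_\lambda)\le\kappa t-s)\le Ae^{-as}$, and the claim follows.

(b) Since $d\ge2$, \eqref{vol} and a union bound show that w.h.p.\ every ball of radius $\log k$ centred in $B(o,k^2)$ meets $\Pi_\lambda$. In that case $x$ can be joined to $\lfloor t(x)\rfloor e_1$, following a geodesic, at cost $O(k^{2/3}\log^pk)=o(k)$. So, for each $\epsilon>0$ and infinitely many $k$, with probability at least $\eta/2$ some $t\ge k/A-1$ satisfies $L_p(o,te_1;\Pi_\lambda)\le(\kappa+\epsilon)t$. The almost sure convergence in Proposition \ref{time} gives the claim. \QEDB

With $\kappa=1/a$ we have $w\le\exp(1-(a-1)\rho^p)$. By \eqref{vol} and Schur's test, $\|\bar w\|<1$ for $a$ large. Hence $c_d(K)>0$.

\begin{lemma}\label{depth}
Let $D$ be a geodesic metric on $M$ that is bi-Lipschitz equivalent to $\rho$. Suppose that random symmetric functions $\ell_n$ converge to $D$ uniformly in probability. Then the proportion of pairs $i<l$ with $\max\{\ell_n(x,X_i),\ell_n(x,X_l)\}<\ell_n(X_i,X_l)$ converges to $\LD(x;D)$, uniformly in $x$, in probability.
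\end{lemma}

\textit{Proof.} Let $z$ lie on the sphere $\{D(y,\cdot)=r\}$, and let $0<s<r$. Take $z'$ on a $D$-geodesic from $z$ to $y$ with $D(z,z')=s$. The open $D$-ball of radius $s$ around $z'$ misses the sphere. By \eqref{vol} the sphere has no density point, so it is $\nu$-null. Consequently the function $\Gamma_x(y,z)=D(y,z)-\max\{D(x,y),D(x,z)\}$ satisfies $\PP(\Gamma_x(X_1,X_2)=0)=0$ for each $x$.

Given $x$ and $\epsilon$, choose $\delta$ with $\PP(|\Gamma_x(X_1,X_2)|\le3\delta)<\epsilon$. Suppose that $D(x,x')\le\delta$ and $\|\ell_n-D\|_\infty\le\delta$. Then the empirical and population lens indicators at $x'$ both lie between the indicators of $\{\Gamma_x>3\delta\}$ and $\{\Gamma_x\ge-3\delta\}$. The law of large numbers for $U$-statistics and the compactness of $M$ finish the proof. \QEDB

\bigskip
\textit{Proof of Theorem \ref{limit}}

Write $\ell_n=n^\beta L_p(\cdot,\cdot\,;\X_n)$. Stopping the sequence $X_1,X_2,\dots$ at independent Poisson times gives Poisson processes $\mathcal P_n^\pm$ of intensities $(n\pm n^{2/3})f$, with $\mathcal P_n^-\subset\X_n\subset\mathcal P_n^+$ w.h.p. Put $\epsilon_n=n^{-1/d}\log n$. By \eqref{vol},
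\begin{equation}\label{cover}
\text{w.h.p.\ every ball of radius $\epsilon_n$ meets $\mathcal P_n^-$, and hence $\X_n$.}
\end{equation}

\textit{Step 1: rough bounds.} We show that there are $A$ and $\delta_n\to0$ such that w.h.p.
\begin{equation}\label{rough}
A^{-1}\rho(x,y)-\delta_n\le\ell_n(x,y)\le A\rho(x,y)+\delta_n\qquad\text{for all }x,y\in M.
\end{equation}
Put $s(x,y)=n^{1/d}\rho(x,y)$, so that $n^\beta\rho^p=n^{-1/d}s^p$. By \eqref{vol} and the inequality $s\le1+s^p$, we can choose $a\ge1$ such that, for all $n$ and $x$,
\[
n\int_M e^{s(x,y)-as(x,y)^p}f(y)\,\nu(dy)\le\tfrac12 .
\]
Sum the product of $e^{s-as^p}$ over the steps, over all sequences of at least two distinct sample points. The expectation is at most $n\sum_{k\ge1}2^{-k}=n$. So, with probability at least $1-1/n$, every such sequence satisfies $a\sum s^p\ge\sum s-2\log n$. For the first and last steps of a chain use $as^p\ge s-1$. This gives the lower bound in \eqref{rough}.

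For the upper bound, fix $x,y$. We may assume $\rho(x,y)\ge n^{-1/d}$, since otherwise a single step suffices. Divide a geodesic from $x$ to $y$ by points $z_0,\dots,z_k$ into $k=\lceil s(x,y)\rceil$ equal parts, and let $R_i=\min\{n^{1/d}\rho(z_i,\mathcal P_n^-),\log n\}$. On the event \eqref{cover}, and if $\mathcal P_n^-\subset\X_n$, the chain through the points nearest to the $z_i$ gives
\[
\ell_n(x,y)\le An^{-1/d}\sum_{i=0}^k(1+R_i^p).
\]
The expectations $\E R_i^p$ are bounded. Since $R_i$ depends only on $\mathcal P_n^-\cap B(z_i,\epsilon_n)$, the $R_i$ split into $O(\log n)$ families of independent variables. As $k=O(n^{1/d})$, Hoeffding's inequality shows that $\PP(\sum_i(R_i^p-\E R_i^p)>n^{3/(4d)})$ decays faster than any power of $n$, uniformly in $x,y$. Take a union bound over the pairs of an $n^{-1/d}$-net with $O(n)$ points, and extend to all pairs by \eqref{move}. This proves \eqref{rough}.

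\textit{Step 2: nearby points of one stratum.} Let $x\in\sigma$ with $\dim\sigma\ge1$, and let $\epsilon>0$. We show that, for $r$ small and any fixed distinct $y,z\in\sigma\cap B(x,r)$, w.h.p.
\begin{equation}\label{local}
\big|\ell_n(y,z)-c_\sigma f(x)^{-\beta}\rho(y,z)\big|\le\epsilon\rho(y,z).
\end{equation}
For small $\eta>0$, choose a ball $B=B(x,R)$ on which $|f/f(x)-1|\le\eta$, and which is isometric to a ball of $Y=\R^{d-j}\times K_\sigma$. By thinning $\mathcal P_n^-$ and adding independent points, construct Poisson processes $\Pi^\pm$ on $Y$, of intensities $(1\pm2\eta)f(x)n$, such that w.h.p.
\[
\Pi^-\cap B\subset\X_n\cap B\subset\Pi^+\cap B .
\]
By Proposition \ref{time} and scaling, $n^\beta L_p(y,z;\Pi^\pm)\to c_\sigma((1\pm2\eta)f(x))^{-\beta}\rho(y,z)$ in probability.

Every vertex $u$ of an optimal chain from $y$ to $z$ through $\X_n$ has $\ell_n(y,u)\le\ell_n(y,z)$. If $r/R$ is small, \eqref{rough} shows that w.h.p.\ this chain stays in $B$. Then $L_p(y,z;\X_n)\ge L_p(y,z;\Pi^+)$.

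Now suppose that a nearly optimal chain through $\Pi^-$ leaves $B(x,R/2)$. Stop it at its first vertex outside this ball, and shorten the last step so that it ends at a point $u$ with $\rho(x,u)=R/2$. W.h.p.\ the result is a chain through $\X_n$, so that $\ell_n(y,u)\le Ar$. For $r/R$ small this contradicts \eqref{rough}. Hence w.h.p.\ $L_p(y,z;\X_n)\le L_p(y,z;\Pi^-)$. Taking $\eta$ small gives \eqref{local}.

\textit{Step 3: identification of the limit.} For each $\epsilon=1/i$, cover each stratum of positive dimension by the interiors of countably many balls as in Step 2, of radii at most $\epsilon$. In each ball fix a countable dense set of pairs of points of the stratum. By the Borel--Cantelli lemma, every subsequence has a further subsequence along which, almost surely, each of the countably many statements \eqref{cover}, \eqref{rough} and \eqref{local} holds eventually. Fix such an outcome. It suffices to show that $\ell_n\to D_f$ uniformly along this subsequence.

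Let $q_n(x)$ be a sample point nearest to $x$. Since $n^\beta\epsilon_n^p\to0$, \eqref{move} and \eqref{rough} show that $\ell_n(x,y)$ differs uniformly by $o(1)$ from the pseudometric $\ell_n(q_n(x),q_n(y))$. By \eqref{rough} and the Arzel\`a--Ascoli argument, every subsequence of the $\ell_n$ has a uniform limit point $D$. It is a metric with $A^{-1}\rho\le D\le A\rho$. We must show that $D=D_f$.

The function $\ell_n$ is additive along an optimal chain between sample points. Each step $(u,v)$ of such a chain satisfies
\[
n^\beta\rho(u,v)^p=\ell_n(u,v)\le A\rho(u,v)+\delta_n .
\]
This forces first $\rho(u,v)\to0$ and then $\ell_n(u,v)\to0$, uniformly. Thus $D$ has midpoints and, $M$ being compact, $D$ is geodesic.

By \eqref{local} and continuity, for every $x$ in a stratum $\sigma$ of positive dimension,
\begin{equation}\label{deriv}
D(x,y)/\rho(x,y)\to c_\sigma f(x)^{-\beta}\qquad\text{as }y\to x,\ y\in\sigma .
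\end{equation}
Let $\gamma$ be a curve. Its speeds for $D$ and for $\rho$ exist at almost every time, and integrate to its lengths \cite[Theorem 2.7.6]{bbi}. Almost every $t$ is an accumulation point of $\gamma^{-1}(\sigma)$, where $\sigma$ is the stratum containing $\gamma(t)$. Computing both speeds along this set and using \eqref{deriv}, we find that the $D$-speed is $c(\gamma(t))f(\gamma(t))^{-\beta}$ times the $\rho$-speed. (Both vanish if $\sigma$ is a vertex.) So the $D$-length of $\gamma$ is $\int_\gamma cf^{-\beta}$. Since $D$ is geodesic, $D=D_f$. The statement about depths now follows from Lemma \ref{depth}.

Finally, let $\tau$ be a face of $\sigma$ and let $x,y\in\tau$. Approximating the segment $[x,y]$ by segments inside $\sigma$ gives $D_f(x,y)\le c_\sigma\int_{[x,y]}f^{-\beta}$. Letting $y\to x$ and using \eqref{deriv} gives $c_\tau\le c_\sigma$. Every stratum is a face of a $d$-dimensional one, whose constant is $C(d,p)$. \QEDB

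\bigskip
\textit{Proof of Corollary \ref{crit}}

If no stratum is fast, then $D_f=C(d,p)\rho_p$ and Theorem \ref{limit} gives the claim. Let $\sigma$ be fast. By \eqref{deriv}, the ratio $D_f/\rho_p$ at nearby points tends to $c_\sigma$ along $\sigma$, and to $C(d,p)$ in a $d$-dimensional stratum. So it is not constant.

Let $D_1(x,y)=\inf_\gamma\int_\gamma c$. In a conical neighbourhood of a point $x_0\in\sigma$, choose a small equilateral triangle with $x_1,x_2\in\sigma$ and with third vertex $x$ in a $d$-dimensional stratum. If the triangle is small enough, the $D_1$-geodesics between its vertices stay in the neighbourhood. There $c\ge c_\sigma$ by Theorem \ref{limit}, and $c>c_\sigma$ near $x$. Hence
\[
D_1(x,x_1)>c_\sigma\rho(x,x_1)=c_\sigma\rho(x_1,x_2)\ge D_1(x_1,x_2).
\]
After moving $x$ slightly towards the midpoint of $x_1$ and $x_2$, we have
\begin{equation}\label{reverse}
\max_{i=1,2}\rho(x,x_i)<\rho(x_1,x_2)\qquad\text{and}\qquad D_1(x,x_1)>D_1(x_1,x_2).
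\end{equation}

(a) Shrink this triple towards $x_0$ by a factor $s\to0$. Its distances for $\rho$ and $D_1$ are multiplied by $s$. The ratios $\rho_p/\rho$ and $D_f/D_1$ tend to $f(x_0)^{-\beta}$, since the relevant geodesics stay within $O(s)$ of $x_0$. So, for $s$ small, \eqref{reverse} holds with $\rho_p$ and $D_f$ in place of $\rho$ and $D_1$. These conditions are open, and Theorem \ref{limit} applies.

(b) Let $\varphi_i$ be a continuous density supported in $B(x_i,s)$, and put
\[
f=\frac{\eta}{\nu(M)}+(1-\eta)\frac{\varphi_1+\varphi_2}2,\qquad b=\Big(\frac\eta{\nu(M)}\Big)^{-\beta}.
\]
In any curve, the part between the first and last visits to $B(x_i,s)$ can be replaced by a curve of length at most $2s$. Doing this for $i=1,2$ gives $bD_1-4sb\,C(d,p)\le D_f\le bD_1$, and likewise $b\rho-4sb\le\rho_p\le b\rho$.

Fix $\eta$, and let $s$ be small and $x'$ close to $x$. By \eqref{reverse}, $x'$ lies in the $\rho_p$-lens of any pair with one point in each ball. It lies in the $D_f$-lens of no pair of points from the union of the balls. Thus $\WLD_p(x')\ge(1-\eta)^2/2$ and $\LD(x';D_f)\le2\eta$. It remains to take $\eta$ small. \QEDB

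\bigskip
\textit{Proof of Theorem \ref{explicit}}

Consider the convex body $E_\kappa=\{x\in\R^d:|x|^p\le\kappa t(x)\}$. Its volume is $|E_\kappa|=\kappa^{1/\beta}|E_1|$. We compare both time constants with $|E_1|$.

\textit{Lower bound for $C(d,p)$.} Let $Q(x)=|x|^p-\kappa t(x)$, and let $v(u)$ be the volume of $\{Q\le u\}$. By the Brunn--Minkowski inequality, $v^{1/d}$ is concave and strictly increasing on $[\min Q,\infty)$, and $\min Q<0$. So there is $b>0$ such that $v(u)\le v(0)(1+u/b)_+^d$ for all $u$. With $a=d/b$,
\[
\int_{\R^d}e^{-aQ}=a\int_\R e^{-au}v(u)\,du\le v(0)\,\frac{d!\,e^d}{d^d}\le e\sqrt d\,|E_\kappa|.
\]
Lemma \ref{two}(a), with $K$ a point, shows that $C(d,p)\ge\kappa$ whenever the right side is less than $1$. Therefore
\begin{equation}\label{low}
C(d,p)^{1/\beta}\,|E_1|\ge(e\sqrt d)^{-1}.
\end{equation}

\textit{Upper bound for $c_\sigma$.} The sections of $E_\kappa$ orthogonal to $e_1$ are balls centred on the axis, and their volume $S(t)$ is log-concave. So the length $l(u)$ of the interval $\{S\ge e^{-u}\max S\}$ is concave in $u\ge0$. By Jensen's inequality,
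\[
|E_\kappa|=\max S\int_0^\infty e^{-u}l(u)\,du\le l(1)\max S .
\]
Hence $E_\kappa$ contains a cylinder $[t_1,t_1+2\delta]\times B(0,s)$, with $t_1\ge0$ and $2\delta\,\omega_{d-1}s^{d-1}\ge|E_\kappa|/e$.

Write $\R^{d-j}\times K_\sigma=\R^2\times K'$. The ball $B'(r)$ of radius $r$ around the origin of $K'$ has volume $V_\sigma\omega_{d-2}r^{d-2}$. Define $h$ and $r$ by
\[
\frac{3h}2=\frac s{\sqrt{d-1}},\qquad 2r=s\sqrt{\frac{d-2}{d-1}} .
\]
For integers $i,l$ with $i+l$ even, consider the disjoint boxes
\[
B_{i,l}=\big[i(t_1+\delta),\,i(t_1+\delta)+\delta\big)\times\big[lh/2,\,lh/2+h\big)\times B'(r).
\]
A step from $x\in B_{i,l}$ to $x'\in B_{i+1,l\pm1}$ advances along $e_1$ by an amount in $[t_1,t_1+2\delta]$. Its transversal length is at most $((3h/2)^2+(2r)^2)^{1/2}=s$. By the choice of the cylinder,
\begin{equation}\label{cheap}
\rho(x,x')^p\le\kappa\,(t(x')-t(x)).
\end{equation}
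Using $\omega_{d-2}/\omega_{d-1}\ge\sqrt{(d-1)/(2\pi)}$ and $((d-2)/(d-1))^{(d-2)/2}\ge e^{-1/2}$, we get
\[
\nu(B_{i,l})=\delta h\,V_\sigma\omega_{d-2}r^{d-2}\ge\frac{4}{3e\sqrt{2\pi e}}\,\frac{V_\sigma|E_\kappa|}{2^d}\ge\frac{V_\sigma|E_\kappa|}{8.43\cdot2^d}.
\]
Choose $\kappa$ so that $|E_\kappa|=11.7\cdot2^d/V_\sigma$. Then $\nu(B_{i,l})>\log4$. Call $(i,l)$ open if $B_{i,l}$ meets $\Pi_1$. The sites are open independently, with a common probability greater than $3/4$.

The critical value of oriented site percolation on this lattice is at most $3/4$ \cite{liggett}. So there is an infinite open oriented path from $(0,0)$ with some probability $\theta>0$. By symmetry, with probability at least $\theta/2$ an open path joins $(0,0)$ to some $(2k,l)$ with $l\ge0$. With the same probability an open path joins some $(0,l')$ with $l'\ge0$ to $(2k,0)$. Two such paths must share a site. By the Harris inequality, $(0,0)$ is joined to $(2k,0)$ with probability at least $\theta^2/4$, for every $k$.

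Picking a Poisson point in each box of this path and summing \eqref{cheap}, we see that Lemma \ref{two}(b) applies. Thus $c_\sigma^{1/\beta}|E_1|\le11.7\cdot2^d/V_\sigma$. Divide by \eqref{low} and use $11.7e<32$. \QEDB

\bigskip
\textit{Proof of Theorem \ref{sharp}}

Let $\kappa=\min_{t>0}(t^2+1)^{p/2}/t$, which is attained at $t_0=(p-1)^{-1/2}$. Put
\[
F(t,s)=q^{-1}\big[(t^2+s^2)^{p/2}-\kappa t\big],\qquad q=p\,(t_0^2+1)^{p/2-1}.
\]
The function $F$ is convex and bounded below. At $(t_0,1)$ we have $F=\partial_tF=0$ and $\partial_sF=1$, and the Hessian is positive definite.

Let $\lambda_d(K)$ be the intensity $\lambda$ at which $\lambda^{-\beta}c_d(K)=\kappa$. We will find numbers $Z_d$, depending on $K$ only through $j$, such that
\begin{equation}\label{goal}
\lambda_d(K)\,Z_d\,\Lambda(K)\to1 .
\end{equation}
Since $(C(d,p)/c_d(K))^{1/\beta}=\lambda_d(\R^j)/\lambda_d(K)$ and $\Lambda(\R^j)=1$, this gives the stated limit. In this proof, constants do not depend on $d$ unless indicated.

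\textit{Step 1: the weight of a step.} Let $N=d-1-j$. Write the points of $\R^{d-j}\times K$ as $(t,z,y/\sqrt d)$, with $z\in\R^N$ and $y\in K$. A step from a given point $x$ to $x'$ is described by four coordinates: its advance $t$, the new value $y'$, the direction $\theta\in S^{N-1}$ of the increment $\Delta z$, and its transversal length
\[
s=\big(|\Delta z|^2+v^2/d\big)^{1/2},\qquad\text{where }v=\rho(y,y').
\]
Take $a=d/q$ in Lemma \ref{two}(a), so that $w=e^{-dF(t,s)}$. Put $\zeta=(\xi,\eta)=\sqrt d\,(t-t_0,s-1)$ and $\Phi=F-\log s$. Polar coordinates in $\R^N$ give
\begin{equation}\label{weight}
\begin{gathered}
w(x,x')\,\nu(dx')=a_d\,g_d(\zeta,v)\,d\zeta\,d\theta\,\nu(dy'),\\
g_d(\zeta,v)=s^{-2-j}\Big(1-\frac{v^2}{d\,s^2}\Big)_+^{(N-2)/2}e^{-d\Phi(t,s)}.
\end{gathered}
\end{equation}
Here $d\theta$ is the uniform probability, $a_d=d^{-1-j/2}N\omega_N$, and $g_d=0$ when $s\le0$.

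The function $\Phi$ is convex and has a non-degenerate minimum, equal to $0$, at $(t_0,1)$. Let $g(\zeta)=\exp(-\frac12\zeta^\top\nabla^2\Phi(t_0,1)\zeta)$ and $I=\int_{\R^2}g$. Then $g_d(\zeta,v)\to g(\zeta)e^{-v^2/2}$ locally uniformly. Convexity also gives $d\,\Phi\ge(|\zeta|-1)/A$, while $s^{-2-j}e^{-(2+j)\Phi}=e^{-(2+j)F}$ is bounded. So, for $d$ large,
\[
g_d(\zeta,v)\le A\exp\Big(-\frac{|\zeta|}A-\frac{v^2}{4(1+|\zeta|)^2}\Big).
\]
It follows that $k_d(v)=\int g_d(\zeta,v)\,d\zeta$ converges locally uniformly to $Ie^{-v^2/2}$. Moreover, $k_d$ is dominated by a fixed decreasing function that is integrable against $v^{j-1}dv$. By \eqref{vol} for $K$,
\[
\sup_{y\in K}\int_K\big|k_d(\rho(y,y'))-Ie^{-\rho(y,y')^2/2}\big|\,\nu(dy')\to0 .
\]
Set $Z_d=(2\pi)^{j/2}Ia_d$. Schur's test gives $\|\bar w\|=Z_d(\Lambda(K)+o(1))$. By Lemma \ref{two}(a), the lower limit in \eqref{goal} is at least $1$.

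For the converse, fix $\mu>1$ and let $\lambda=\mu/(Z_d\Lambda(K))$. In the next three steps we show that $\lambda^{-\beta}c_d(K)\le\kappa$ for $d$ large.

\textit{Step 2: a Markov chain of cheap steps.} Associate with each step the number $u=\sqrt d\,F(t,s)$, so that $w=e^{-u\sqrt d}$. For a constant $R$, call the step \textit{admissible} if $|\xi|,|u|\le R$ and $y,y'\in K_R$, where $K_R$ is the ball $B(o,R)$ of $K$.

The function $F$ is increasing in $s>0$. On bounded sets of $\zeta$ we have $u=\eta+o(1)$ and $\partial u/\partial\eta=1+o(1)$. So we may use $u$ instead of $\eta$ as a coordinate, and \eqref{weight} gives, uniformly over admissible steps,
\begin{equation}\label{adm}
\lambda w(x,x')\,\nu(dx')=(1+o(1))\,\frac\mu{\Lambda(K)}\,\frac{g(\xi,u)}I\,\frac{e^{-v^2/2}}{(2\pi)^{j/2}}\,d\xi\,du\,d\theta\,\nu(dy').
\end{equation}
For $d$ large, admissible steps have $t_0/2\le t\le2t_0$ and $0.99\le|\Delta z|\le1.01$.

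The compression of $G$ to $L^2(K_R)$ is compact and self-adjoint, with a continuous positive kernel. So its norm $\Lambda_R$ is an eigenvalue, with a continuous positive eigenfunction $\psi\le1$. Also $\Lambda_R\to\Lambda(K)$ as $R\to\infty$. Choose $R$, then $H>R$, and then $\mu_1$, so that
\[
\mu\,\frac{\Lambda_R}{\Lambda(K)}\int_{[-R,R]^2}\frac{g(\xi,u)}I\cos(u/H)\,d\xi\,du>\mu_1>1 .
\]
Let $\chi(U)=\cos(U/H)$ for $|U|<\pi H/2$, and $\chi(U)=0$ otherwise. Put $h(U,y)=\chi(U)\psi(y)$. For $|U|<\pi H/2$ and $y\in K_R$, define
\[
T(U,y)=\int_{\text{admissible}}\lambda w(x,x')\,h(U+u,y')\,\nu(dx').
\]
Here $\chi(U+u)\ge\cos((U+u)/H)$, and $g$ is even. Hence
\[
\int_{[-R,R]^2}g\,\chi(U+u)\,d\xi\,du\ge\chi(U)\int_{[-R,R]^2}g\cos(u/H)\,d\xi\,du .
\]
The left side is also continuous and positive for $|U|\le\pi H/2$. By \eqref{adm}, there is a constant $b\in(0,1)$ such that, for $d$ large,
\begin{equation}\label{T}
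T(U,y)\ge\max\{\mu_1h(U,y),\,b\}.
\end{equation}

Define a Markov chain $(x_i,U_i)$ started at $(o,0)$. From $(x,U)$ it makes an admissible step to $(x',U+u)$, where $x'$ has density
\[
P(x,U;x')=\lambda w(x,x')\,h(U+u,y')/T(U,y).
\]
It always satisfies $|U_i|<\pi H/2$. By the definition of $u$, every trajectory therefore has cost
\begin{equation}\label{cost}
\sum_{i\le k}\rho(x_{i-1},x_i)^p=\kappa\,t(x_k)+qU_k/\sqrt d\le\kappa\,t(x_k)+A.
\end{equation}
The directions $\theta_i$ are independent and uniform, and are independent of all the other coordinates of the steps. Put $B_d=\mu_1b^{-1}e^{\pi H\sqrt d}$. Along any $r\ge1$ consecutive steps, from any state, \eqref{T} gives
\begin{equation}\label{run}
\prod_{i=1}^r\frac{P(x_{i-1},U_{i-1};x_i)}\lambda
=e^{-(U_r-U_0)\sqrt d}\,\frac{h(U_r,y_r)}{T(U_0,y_0)}\prod_{i=1}^{r-1}\frac{h(U_i,y_i)}{T(U_i,y_i)}\le B_d\,\mu_1^{-r}.
\end{equation}

\textit{Step 3: returns are unlikely.} Let $\theta_1,\theta_2,\dots$ be independent and uniform on $S^{N-1}$. Let $\varrho_r$ be the supremum of $\PP(|\sum_{i\le r}s_i\theta_i|\le1.01)$ over $s_1,\dots,s_r\in[0.99,1.01]$. We claim that, for $r\ge2$ and $N\ge6$,
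\begin{equation}\label{ret}
\varrho_r\le\min\{2e^{-N/50},\,AN^3r^{-3}\}.
\end{equation}
Let $V\in\R^N$ and $s\in[0.99,1.01]$. If $|V+s\theta|<1/2$, then $V\ne0$ and $\langle\theta,V\rangle\le-|V|/5$. The same conclusion holds if $|V|\ge1/2$ and $|V+s\theta|\le1.01$. This spherical cap has probability at most $e^{-N/50}$ \cite[Lemma 2.2]{ball}. Applying the first observation to step $r-1$, and the second to step $r$, gives the first bound.

By the Paley--Zygmund inequality, each coordinate of $\theta_i$ exceeds $1/(2\sqrt N)$ in absolute value with probability at least $3/16$. So, outside an event of probability $6e^{-r/A}$, each of the first six coordinates of the sum has at least $r/8$ terms of absolute value at least $1/(3\sqrt N)$. Given the absolute values of all coordinates of the $\theta_i$, their signs are independent and symmetric. Erd\H{o}s \cite{erdos} proved that a sum of $m$ numbers of absolute value at least $\delta$, with such signs, lies in a given open interval of length $2\delta$ with probability at most $m^{-1/2}$. Thus the six coordinates are conditionally independent, and each lies in $[-1.01,1.01]$ with probability at most $A\sqrt{N/r}$. This proves \eqref{ret}.

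Taking the geometric mean of the two bounds, with weights $1/6$ and $5/6$, gives
\begin{equation}\label{retsum}
\sum_{r\ge2}r\varrho_r\le AN^{5/2}e^{-N/300}.
\end{equation}

\textit{Step 4: the second moment.} Let $p_k$ be the joint density of the positions $x_1,\dots,x_k$ of the Markov chain, and put
\[
W_k=\lambda^{-k}\sum_{x_1,\dots,x_k\in\Pi_\lambda}p_k(x_1,\dots,x_k).
\]
The coordinate $t$ increases strictly along a trajectory. So its points are distinct, and two trajectories visit their common points in the same order.

Split $W_k^2$ according to the list of pairs $(i_1,l_1),\dots,(i_m,l_m)$ for which $x_i=x'_l$. By the Mecke formula, this list contributes $\lambda^{-m}\int p_k(x)p_k(x')$ to $\E W_k^2$, the integral being over the $2k-m$ distinct points. Put $(i_0,l_0)=(0,0)$, call the differences of consecutive pairs \textit{gaps}, and give one factor $\lambda^{-1}$ to each gap. A gap $(1,1)$ is a shared step. Any other gap is called a \textit{bubble}. We integrate from the end backwards, with the following bounds. Each is uniform in the states of the two chains at the start of the piece.
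\begin{itemize}
\item The two parts after the last common point integrate to $1$.
\item A maximal run of $r$ shared steps contributes at most $B_d\mu_1^{-r}$. Indeed, \eqref{run} bounds the factors of one trajectory, and those of the other integrate to $1$.
\item A bubble $(i,l)$ contributes at most $B_d\varrho_{i+l-1}$. Indeed, by \eqref{run} the last factor $P/\lambda$ of the first trajectory is at most $B_d$, and it vanishes unless $|\Delta z|\le1.01$. What remains is the probability that two independent chains, run from the same point for $i-1$ and $l$ steps, have $z$-coordinates within $1.01$ of each other. Conditionally on the step lengths, this is at most $\varrho_{i+l-1}$.
\end{itemize}
A bubble has $i+l-1=r\ge2$, and there are $r$ bubbles for each $r$. Every list of gaps consists of bubbles separated by possibly empty runs. Therefore
\[
\E W_k^2\le\sum_{i\ge0}S^{i+1}J^i,\qquad S=\frac{B_d}{1-1/\mu_1},\qquad J=B_d\sum_{r\ge2}r\varrho_r .
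\]
Since $B_d=e^{O(\sqrt d)}$, \eqref{retsum} gives $SJ\to0$ as $d\to\infty$. Fix any $d$ large enough for the above estimates and for $SJ\le1/2$. Then $\E W_k^2\le2S$ for all $k$.

Let $W_k'\le W_k$ be the sum restricted to trajectories that end within $k^{2/3}$ of the axis. The Markov chain has $\E|z_k|^2=O(k)$ and $y_k\in K_R$, so $\E W_k'\to1$ as $k\to\infty$. By the Cauchy--Schwarz inequality, $\liminf_k\PP(W'_k>0)\ge1/(2S)$. In view of \eqref{cost}, Lemma \ref{two}(b) applies. Hence $\lambda^{-\beta}c_d(K)\le\kappa$, that is, $\lambda_d(K)Z_d\Lambda(K)\le\mu$. As $\mu>1$ was arbitrary, \eqref{goal} follows.

\textit{Step 5: the tripod.} Take $\psi(y)=e^{-\alpha\rho(o,y)^2/2}$ with $\alpha=\sqrt2-1$. Then $\|\psi\|_2^2=\frac32\sqrt{\pi/\alpha}$ and $\langle\psi,G\psi\rangle=3(I_++2I_-)$, where
\[
I_\pm=\frac1{\sqrt{2\pi}}\int_0^\infty\!\!\int_0^\infty e^{-\frac12[\sqrt2(y^2+y'^2)\mp2yy']}\,dy\,dy'=\sqrt{2\pi}\Big(\frac14\pm\frac18\Big).
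\]
To see the last equality, note that the quadratic form has determinant $1$. The associated Gaussian vector has correlation $\pm1/\sqrt2$, so its quadrant probability is $\frac14\pm\frac1{2\pi}\arcsin\frac1{\sqrt2}$. Hence $\Lambda(K)\ge\langle\psi,G\psi\rangle/\|\psi\|_2^2=\frac54\sqrt{2\alpha}$. \QEDB

\bigskip
\textit{Proof of Theorem \ref{tree}}

(a) The root has $d$ children, and the other two internal vertices have two each. By \eqref{Vtree}, $V_\sigma=2^{2-d}(2d-3)!!$, and Theorem \ref{explicit} gives the bound. For $d=10$,
\[
8\sqrt{10}\,4^{10}<2.7\cdot10^7<34\,459\,425=17!! .
\]
Passing from $d\ge10$ to $d+1$ multiplies the fraction by $4\sqrt{1+1/d}/(2d-1)<1$. The asymptotic form follows from $((2d-3)!!)^{1/d}\sim2d/e$.

(b) For topologies with $d-1$ interior edges, this is Theorem \ref{sharp} for the tripod. The stratum of any other non-binary topology is a face of such a stratum, so the last assertion of Theorem \ref{limit} applies. \QEDB

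\bigskip
\textit{Proof of Proposition \ref{fix}}

By \eqref{vol}, Chernoff's inequality and a union bound, w.h.p.
\[
\#(\X_n\cap B(X_i,r_n))=(1+o(1))\,nf(X_i)\,\nu(B(X_i,r_n))\qquad\text{for all }i.
\]
Let $S_n$ be the $r_n$-neighbourhood of the strata of dimension less than $d$. The terms averaged in $\hat f$ are thus uniformly bounded, and they equal $f(X_i)+o(1)$ when $X_i\notin S_n$. Working in each polytope separately gives $\nu(S_n\cap B(x,2h_n))=O(r_nh_n^{d-1})$, uniformly in $x$. Apply Chernoff's inequality at the points of an $h_n/2$-net. W.h.p.\ every ball $B(x,h_n)$ contains at least $nh_n^d/A$ sample points, of which $O(nr_nh_n^{d-1})$ lie in $S_n$. Since $r_n/h_n\to0$, we obtain $\hat f\to f$ uniformly in probability.

The weight given to a step $(u,v)$ of length at most $h_n$ is therefore $(1+o(1))\rho_p(u,v)$, uniformly. The triangle inequality gives $\hat\rho_p\ge(1-o(1))\rho_p$. Conversely, cut a $\rho_p$-geodesic into $O(1/h_n)$ pieces of length at most $h_n/2$. W.h.p.\ every ball of radius $r_n$ meets the sample, so each interior division point can be moved by at most $r_n$ to a sample point. This gives $\hat\rho_p\le(1+o(1))\rho_p+O(r_n/h_n)$, uniformly. Lemma \ref{depth} with $D=\rho_p$ completes the proof. \QEDB

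\end{document}
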